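# Minimax Rates for Regularized Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized metric learning is known to converge at the dimension-free rate $n^{-\alpha/(\alpha+1)}$ when its approximation error decays like $\lambda^\alpha$. This exponent is the same for every Schatten-$p$ regularizer with $1<p\le 2$. For binary labels and the hinge loss, we determine the optimal exponent for all $1\le p\le\infty$ and $0<\alpha<1$. Among estimators that return a Mahalanobis metric it equals $2\alpha/(4\alpha+q(1-\alpha))$ with $q=\min(p,2)$, and ordinary regularization attains it. The known exponent is therefore optimal for the Frobenius norm and can be improved for every $p<2$. Among all estimators the same formula holds with $q$ equal to $p-\alpha/(1-\alpha)$, clipped to $[1,2]$. Thus insisting on a Mahalanobis metric can cost a power of $n$, even though such metrics approach the Bayes risk.

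## 1 Introduction

Supervised metric learning is a standard example of pairwise learning. From $n$ labeled examples one fits a positive semi-definite matrix $w$, so that $(x-\tilde x)^\top w(x-\tilde x)$ is small when the labels of $x$ and $\tilde x$ agree and large when they differ. The usual estimator minimizes a pairwise hinge loss plus a penalty $\lambda\|w\|^2$.

Lei *et al.* [2018] analyzed this estimator assuming only bounded inputs and an approximation error of order $\lambda^\alpha$. They obtained the rate $n^{-\alpha/(\alpha+1)}$ for the Schatten-$p$ norms with $1<p\le2$, and the same exponent, with a $\log d$ factor, for a strongly convex substitute for the trace norm. Their argument treats a metric as a generic linear predictor on pairs. It uses neither the positivity of $w$ nor the fact that the label of a pair is a product of two labels. This raises two questions. Is the optimal exponent really the same for all these norms? And if Mahalanobis metrics approximate the Bayes rule, is a Mahalanobis metric the best thing to output?

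We answer both questions in the negative by finding the minimax exponents. Call an estimator *proper* if it returns a positive semi-definite matrix, of any norm.

- For $p<2$, the usual estimator is polynomially faster than was known. For the trace norm its exponent is $2\alpha/(3\alpha+1)$.
- For $2\le p\le\infty$, the optimal proper exponent is $\alpha/(\alpha+1)$. In particular, an assumption on the spectral norm alone gives a dimension-free rate.
- Improper estimators are polynomially faster than all proper ones exactly when $1<p<(2-\alpha)/(1-\alpha)$. This range always contains the Frobenius norm.

Our upper and lower bounds match up to constants for proper estimators with $1<p\le2$, and up to logarithmic factors in all other cases.

## 2 Related Work

We group earlier results by the way they control the error.

Algorithmic stability was applied to metric learning by Jin *et al.* [2009] and sharpened for general pairwise learning by Lei *et al.* [2020]. Like the localization argument of Lei *et al.* [2018], it exploits strong convexity of the objective.

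Uniform convergence bounds were given by Maurer [2008], Verma and Branson [2015], Cao *et al.* [2016] and Kozdoba and Mannor [2021]. Triplet data were treated by Jain *et al.* [2017] and Tatli *et al.* [2025]. For bounded inputs and a Frobenius or trace-norm ball of radius $B$, the resulting dimension-free estimates have order $B/\sqrt n$. Balancing such an estimate against the approximation error again gives $n^{-\alpha/(\alpha+1)}$. The lower bounds of Verma and Branson [2015] concern the dependence on the dimension. We know of no earlier lower bound for metric learning under the approximation assumption.

The structure of the Bayes rule was used by Zhou *et al.* [2024], who identified it for the hinge loss and obtained rates for neural networks under smoothness and noise conditions. Bao *et al.* [2022] related product-form similarities to binary classification. Our improper estimator also passes through a classifier.

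Advantages of improper learning are known for logistic regression [Foster *et al.*, 2018] and least squares [Vaškevičius and Zhivotovskiy, 2023], where one competes with a fixed, possibly misspecified class. Our separation concerns the exponent of $n$ in the excess over the Bayes risk.

## 3 Problem Setup and Main Results

### 3.1 Regularized Metric Learning

Let $|\cdot|$ be the Euclidean norm and $\mathcal X=\{x\in\mathbb R^d:|x|\le1/2\}$. Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ be drawn independently from a distribution $\rho$ on $\mathcal X\times\{\pm1\}$ with marginal $\rho_X$. The hinge loss of $h:\mathcal X\times\mathcal X\to\mathbb R$ on a pair of examples is
$$\big(1-y\tilde y(1-h(x,\tilde x))\big)_+=\begin{cases}(h(x,\tilde x))_+,&y=\tilde y,\\ (2-h(x,\tilde x))_+,&y\ne\tilde y.\end{cases}$$
We write $\mathcal E(h)$ for its expectation and $\mathcal E_{\mathbf z}(h)$ for its average over the $n(n-1)$ ordered pairs in the sample. Let $h_\rho$ minimize $\mathcal E$ over measurable functions, and put $\Delta(h)=\mathcal E(h)-\mathcal E(h_\rho)$.

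We identify a matrix $w\succeq0$ with $h_w(x,\tilde x)=(x-\tilde x)^\top w(x-\tilde x)$. Its Schatten norm $\|w\|_{S(p)}$ is the $\ell_p$-norm of its eigenvalues. The regularized estimator is
$$w_{\mathbf z,\lambda}\in\arg\min_{w\succeq0}\ \big[\mathcal E_{\mathbf z}(w)+\lambda\|w\|_{S(p)}^2\big].\tag{1}$$
Fix $1\le p\le\infty$, $0<\alpha<1$ and $c_\alpha>0$. The following is the assumption of Lei *et al.* [2018].

**Assumption 1.** For all $\lambda>0$, $D(\lambda):=\min_{w\succeq0}\big[\Delta(w)+\lambda\|w\|^2_{S(p)}\big]\le c_\alpha\lambda^\alpha$.

Let $\mathcal P_{p,\alpha}$ be the set of distributions on $\mathcal X\times\{\pm1\}$ that satisfy it. The dimension-free minimax risks are
$$\mathcal R_n^{\rm prop}=\sup_d\,\inf_{\hat w}\sup_{\rho\in\mathcal P_{p,\alpha}}\mathbb E\,\Delta(\hat w),\qquad \mathcal R_n^{\rm all}=\sup_d\,\inf_{\hat h}\sup_{\rho\in\mathcal P_{p,\alpha}}\mathbb E\,\Delta(\hat h),$$
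where $\hat w$ ranges over proper estimators and $\hat h$ over all estimators. Set
$$\theta=\frac{1-\alpha}{2\alpha},\qquad r(q)=\frac1{2+q\theta}=\frac{2\alpha}{4\alpha+q(1-\alpha)}.$$
The function $r$ decreases from $r(1)=2\alpha/(3\alpha+1)$ to $r(2)=\alpha/(\alpha+1)$. The positive constants $c,C$, and the meaning of "large $n$", depend only on $p,\alpha,c_\alpha$.

### 3.2 Main Results

**Theorem 1** (Proper estimators). *Let $q=\min(p,2)$. For large $n$,*
$$c\,n^{-r(q)}\le\mathcal R_n^{\rm prop}\le C\Big(\frac{\log n}{n}\Big)^{r(q)}.$$
*If $1<p\le2$, the logarithm can be removed.*

**Theorem 2** (All estimators). *Let $q^*$ be the point of $[1,2]$ nearest to $p-\frac{\alpha}{1-\alpha}$. For large $n$,*
$$c\,\big(n\log^Cn\big)^{-r(q^*)}\le\mathcal R_n^{\rm all}\le C\Big(\frac{\log n}{n}\Big)^{r(q^*)}.$$
*The upper bound is attained by a squared distance $\hat h(x,\tilde x)=\frac12(\hat f(x)-\hat f(\tilde x))^2$, where $\hat f:\mathcal X\to[-1,1]$ is nonlinear.*

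The upper bound in Theorem 1 comes from the following explicit bound for (1).

**Theorem 3** (The regularized estimator). *Let $1\le p\le2$, $n\ge3$, $L=\min\{(p-1)^{-1},\log n\}$ and $\eta=(21L/n)^{r(p)}$. If Assumption 1 holds, $\eta\le1/2$ and $\lambda=\eta^{1/\alpha}$, then*
$$\mathbb E\,\Delta(w_{\mathbf z,\lambda})\le2(c_\alpha+11)\,\eta.$$

**Remark 1.** All bounds are in expectation, and the estimators are tuned using the parameters of Assumption 1. The lower bounds already hold in dimension $d=O(n\log n)$. The improper estimator solves a nonconvex problem, and we make no claim about its running time.

## 4 Applications

### 4.1 The Frobenius Norm

**Corollary 4.** *For $p=2$, $\mathcal R_n^{\rm prop}$ has order $n^{-\alpha/(\alpha+1)}$. Up to logarithmic factors, $\mathcal R_n^{\rm all}$ has order $n^{-2\alpha/(\alpha+2)}$ if $\alpha\le1/2$, and $n^{-2\alpha/(3\alpha+1)}$ if $\alpha\ge1/2$.*

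This is the case $p=2$ of Theorems 1 and 2. No change of regularizer or optimization method can improve the exponent of Lei *et al.* [2018] here, as long as the output is a matrix. A nonlinear embedding improves it for every $\alpha$. At $\alpha=1/2$, for example, accuracy $\epsilon$ takes about $\epsilon^{-3}$ examples properly and $\epsilon^{-5/2}$ improperly.

### 4.2 The Trace Norm and the Spectral Norm

**Corollary 5.** *Estimator (1) with the trace norm and a suitable $\lambda$ has expected excess risk $O((\log n/n)^{2\alpha/(3\alpha+1)})$ on $\mathcal P_{1,\alpha}$, and $O((\log n/n)^{\alpha/(\alpha+1)})$ on $\mathcal P_{\infty,\alpha}$. Both exponents are optimal among all estimators.*

The two upper bounds are proved in Section 5.2, and their optimality is part of Theorem 2.

| | $p=1$ | $1<p<2$ | $p=2$ | $p=\infty$ |
|---|---|---|---|---|
| Lei *et al.* [2018] | $\frac{\alpha}{\alpha+1}$ (substitute norm) | $\frac{\alpha}{\alpha+1}$ | $\frac{\alpha}{\alpha+1}$ | not covered |
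| Optimal, proper | $\frac{2\alpha}{3\alpha+1}$ | $\frac{2\alpha}{4\alpha+p(1-\alpha)}$ | $\frac{\alpha}{\alpha+1}$ | $\frac{\alpha}{\alpha+1}$ |
| Optimal, all | $\frac{2\alpha}{3\alpha+1}$ | $\frac{2\alpha}{3\alpha+\max\{1,\,p(1-\alpha)\}}$ | $\frac{2\alpha}{\max\{3\alpha+1,\,\alpha+2\}}$ | $\frac{\alpha}{\alpha+1}$ |

*Table 1: Exponents of $1/n$ under Assumption 1.*

**Remark 2** (Comparison with earlier bounds). The bounds of Lei *et al.* [2018] hold with high probability for every convex Lipschitz loss, whereas ours concern the hinge loss. For this loss, Theorem 3 improves their exponent for the same estimator whenever $p<2$. It also applies to the trace norm itself, with no dependence on $d$.

## 5 Proofs of the Main Theorems

Two observations drive the upper bounds. First, an eigenvalue $t>1$ of a positive matrix contributes only about $t\log t$ to its statistical complexity, rather than $t^2$. Second, a nearly optimal metric yields a classifier that depends on just two directions outside a set of small mass. The remaining directions need to be learned only on that set, where the variance is small. A proper estimator cannot benefit from this, because it must also get the distances right.

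### 5.1 The Geometry of Nearly Optimal Metrics

Let $m(x)=\mathbb E[y\mid x]$, $\mathcal X_+=\{m\ge0\}$ and $\mathcal X_-=\{m<0\}$. Put $d\nu=|m|\,d\rho_X$, $a=\nu(\mathcal X_+)$ and $b=\nu(\mathcal X_-)$. Given $x,\tilde x$, the labels agree with probability $(1+m(x)m(\tilde x))/2$. Hence, with $\mu=|m(x)m(\tilde x)|$, the conditional excess risk of a value $h\ge0$ is
$$\frac{1-\mu}2(h-2)_++\begin{cases}\mu h,&x,\tilde x\text{ in the same set }\mathcal X_\pm,\\ \mu(2-h)_+,&\text{otherwise.}\end{cases}\tag{2}$$
In the first case (2) is at least $\frac12(h-2)_+$. Also, $\Delta(0)=4ab$ and $\mathcal E(h_\rho)\le1$. Flipping all labels leaves $\mathcal E$ unchanged, so in the upper bounds we may assume $a\ge b$.

**Lemma 6.** *(a) If $\rho\in\mathcal P_{p,\alpha}$, then for each $t>0$ some $w\succeq0$ has $\Delta(w)\le t$ and $\|w\|_{S(p)}\le c_\alpha^{1/(2\alpha)}t^{-\theta}$.*

*(b) Let $c_0=(c_\alpha/2)^{1/(2\alpha)}$. If for each $t>0$ some $w\succeq0$ has $\Delta(w)\le t$ and $\|w\|_{S(p)}\le c_0t^{-\theta}$, then $\rho\in\mathcal P_{p,\alpha}$.*

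*Proof.* For (a), take the minimizer in $D(\lambda)$ with $c_\alpha\lambda^\alpha=t$. For (b), take $t=c_\alpha\lambda^\alpha/2$, for which $\lambda c_0^2t^{-2\theta}=t$. □

**Lemma 7.** *Suppose $a\ge b$ and $\Delta(w)\le t$.*

*(a) Some $w'$ of rank at most one satisfies $0\preceq w'\preceq w$ and $\Delta(w')\le4\sqrt t$.*

*If $a>0$, let $x_+=a^{-1}\int_{\mathcal X_+}x\,d\nu$ and $\xi(x)=w^{1/2}(x-x_+)$. Then:*

*(b) $\int_{\mathcal X_+}|\xi|^2d\nu\le t/(2a)$ and $\int_{\mathcal X_-}(2-|\xi|^2)_+\,d\nu\le t/a$.*

*(c) There is an orthogonal projection $\Pi$ of rank at most two such that*
$$\rho_X\big(|\xi|^2\ge3/2,\ |\Pi\xi|^2<3/32\big)\le6\sqrt t.$$

*Proof.* Write $A=w^{1/2}$. Whenever they are defined, let $x_\pm$ be the mean of $x$, and $V_\pm$ the mean of $|A(x-x_\pm)|^2$, under $\nu$ restricted to $\mathcal X_\pm$ and normalized. Integrating (2) over $\mathcal X_+^2$ and over $\mathcal X_-^2$ gives $2a^2V_+\le t$ and $2b^2V_-\le t$.

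(a) If $b\le\sqrt t$, take $w'=0$. Otherwise $t<1$, and we take $w'=A\Pi_0A$, where $\Pi_0$ projects onto the span of $A(x_+-x_-)$. Since $h_{w'}\le h_w$, only the term $\mu(2-h)_+$ in (2) can increase. For $x\in\mathcal X_+$ and $\tilde x\in\mathcal X_-$,
$$h_w(x,\tilde x)-h_{w'}(x,\tilde x)\le|A(x-x_+)-A(\tilde x-x_-)|^2.$$
Thus $\Delta(w')\le t+2ab(V_++V_-)\le t(1+b/a+a/b)\le3\sqrt t$.

(b) The first claim is $2a^2V_+\le t$. Applying Jensen's inequality to (2) on pairs from different sets gives $2a\int_{\mathcal X_-}(2-|\xi|^2-V_+)_+\,d\nu\le t$. The second claim follows because $abV_+\le t/2$.

(c) Let $R$ be either of the sets $\mathcal X_\pm\cap\{|\xi|^2\ge3/2\}$. If $\rho_X(R)\le\sqrt{8t}$, discard it. Otherwise note that $\iint_{R^2}(h_w-2)_+\,d\rho_X\,d\rho_X\le2t$ by (2). So some $x_0\in R$ satisfies
$$\int_R(h_w(x,x_0)-2)_+\,d\rho_X(x)\le2t/\rho_X(R).$$
By Markov's inequality, $h_w(x,x_0)\le9/4$ for all $x\in R$ outside a set of mass at most $\sqrt{8t}$. For these $x$,
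$$2\langle\xi(x),\xi(x_0)\rangle\ge|\xi(x_0)|^2-3/4\ge|\xi(x_0)|^2/2.$$
The projection of $\xi(x)$ onto $\xi(x_0)$ therefore has squared length at least $|\xi(x_0)|^2/16\ge3/32$. Let $\Pi$ project onto the span of the at most two vectors $\xi(x_0)$ obtained in this way. The exceptional mass is at most $2\sqrt{8t}\le6\sqrt t$. □

### 5.2 Upper Bounds for Proper Estimators

We use two published inequalities. The first [Tropp, 2012] states that independent random symmetric matrices $X_i$ satisfy
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{X_i}\Big).\tag{3}$$
The second is the contraction inequality with an offset [Meir and Zhang, 2003]. If $\sigma_i$ are independent uniform signs, $\phi_i$ are $\kappa$-Lipschitz, and $F_i,\omega$ are real functions on an index set, then
$$\mathbb E\sup_v\Big[\sum_i\sigma_i\phi_i(F_i(v))-\omega(v)\Big]\le\mathbb E\sup_v\Big[\kappa\sum_i\sigma_iF_i(v)-\omega(v)\Big].\tag{4}$$

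Let $\Phi(t)=(1+t)\log(1+t)-t$. For $t\ge0$ we have $\frac13\min(t,t^2)\le\Phi(t)\le t\log(1+t)$.

**Lemma 8.** *For every $\rho$, $n\ge2$ and $0<\eta\le1$,*
$$\mathbb E\sup_{w\succeq0}\Big[(1-\eta)\mathcal E(w)-\mathcal E_{\mathbf z}(w)-\frac{21}{\eta n}\operatorname{tr}\Phi(w)\Big]\le9\eta.$$

*Proof.* Let $N=\lfloor n/2\rfloor\ge n/3$. The U-statistic $\mathcal E_{\mathbf z}$ is an average, over permutations, of means over $N$ disjoint pairs. By convexity of the supremum, as in [Clémençon *et al.*, 2008], we may replace it by the mean over the independent pairs $(i,N+i)$. Put $u_i=x_i-x_{N+i}$, so that $|u_i|\le1$.

**Step 1: pairs with equal labels.** The loss from such a pair is $\operatorname{tr}(wZ_i)$, where $Z_i=\mathbf 1[y_i=y_{N+i}]u_iu_i^\top$. Let
$$\Sigma=\mathbb EZ_i,\qquad M=\eta\sum_{i=1}^N\big((1-\eta)\Sigma-Z_i\big).$$
Since $0\preceq Z_i\preceq I$,
$$\log\mathbb Ee^{-\eta Z_i}\preceq\mathbb Ee^{-\eta Z_i}-I\preceq-(1-e^{-\eta})\Sigma\preceq-\eta(1-\eta)\Sigma.$$
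Applying (3) to the matrices $-\eta Z_i$ and the constant matrix $N\eta(1-\eta)\Sigma$ gives $\mathbb E\operatorname{tr}e^M\le d$. Following Hsu *et al.* [2011], we cancel the dimension by using $\psi(s)=e^s-1-s$:
$$\mathbb E\operatorname{tr}\psi(M)\le-\mathbb E\operatorname{tr}M=\eta^2N\operatorname{tr}\Sigma\le\eta^2N.$$
Young's inequality reads $ts\le\Phi(t)+\psi(s)$. The squared inner products between eigenbases of $w$ and $M$ form a doubly stochastic matrix, so $\operatorname{tr}(wM)\le\operatorname{tr}\Phi(w)+\operatorname{tr}\psi(M)$. Therefore
$$\mathbb E\sup_w\Big[(1-\eta)\operatorname{tr}(w\Sigma)-\frac1N\sum_i\operatorname{tr}(wZ_i)-\frac{\operatorname{tr}\Phi(w)}{\eta N}\Big]\le\eta.\tag{5}$$

**Step 2: pairs with different labels.** Split $w=w'+w''$ into the parts with eigenvalues above one and at most one. Then $\omega(w):=\operatorname{tr}w'+\|w''\|_{S(2)}^2\le3\operatorname{tr}\Phi(w)$. With the 3-Lipschitz function $\varphi(s)=(2-s^2)_+$, the remaining loss is
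$$\ell_i(w)=\mathbf 1[y_i\ne y_{N+i}]\,\big(\varphi(|w'^{1/2}u_i|)-u_i^\top w''u_i\big)_+.$$
We symmetrize, remove the outer function by (4), split the supremum, and remove $\varphi$ by (4). This gives
$$\mathbb E\sup_w\Big[\sum_i(\mathbb E\ell_i(w)-\ell_i(w))-\frac{2\omega(w)}\eta\Big]\le2T_1+2T_2,$$
where
$$T_1=\mathbb E\sup_{w'\succeq0}\Big[3\sum_i\sigma_i|w'^{1/2}u_i|-\frac{\operatorname{tr}w'}\eta\Big],\qquad T_2=\mathbb E\sup_{w''}\Big[\sum_i\sigma_iu_i^\top w''u_i-\frac{\|w''\|^2_{S(2)}}\eta\Big].$$
Completing the square gives $T_2\le\eta N/4$.

For $T_1$ we use the classical Gaussian embedding of $\ell_2$ into $L_1$. If $v\sim\mathcal N(0,w')$, then $|w'^{1/2}u|=\sqrt{\pi/2}\,\mathbb E|\langle v,u\rangle|$ and $\operatorname{tr}w'=\mathbb E|v|^2$. Bounding the average over $v$ by a supremum, and removing the absolute values by (4), we get
$$T_1\le\mathbb E\sup_{v\in\mathbb R^d}\Big[3\sqrt{\pi/2}\sum_i\sigma_i\langle v,u_i\rangle-\frac{|v|^2}\eta\Big]\le\frac{9\pi}8\eta N.$$
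Thus $2T_1+2T_2\le8\eta N$. Divide by $N$, use $\mathbb E\ell_i\ge0$, and add (5). □

*Proof of Theorem 3.* Write $\hat w=w_{\mathbf z,\lambda}$ and $B=\|\hat w\|_{S(p)}$. Note that $\lambda=\eta^{1+2\theta}$ and $21L/n=\eta^{2+p\theta}$. Comparison with $w=0$ gives $B\le\sqrt{2/\lambda}\le\sqrt2\,\eta^{-2-p\theta}\le n-1$.

For $0\le t\le n-1$ we have $\log(1+t)\le t^{p-1}\log n$. For $p>1$ we also have $\log(1+t)\le t^{p-1}/(p-1)$. Hence $\operatorname{tr}\Phi(\hat w)\le LB^p$. With $s=\eta^\theta B$,
$$\frac{21}{\eta n}\operatorname{tr}\Phi(\hat w)-\lambda B^2\le\eta(s^p-s^2)\le\eta.$$
Lemma 8 and the definition of $\hat w$ now yield
$$(1-\eta)\mathbb E\,\mathcal E(\hat w)\le\mathbb E\big[\mathcal E_{\mathbf z}(\hat w)+\lambda B^2\big]+10\eta\le\mathcal E(h_\rho)+D(\lambda)+10\eta.$$
The claim follows from $D(\lambda)\le c_\alpha\eta$, $\mathcal E(h_\rho)\le1$ and $\eta\le1/2$. □

*Proof of the upper bounds in Theorem 1 and Corollary 5.* For $p\le2$ use Theorem 3. Let $p>2$ and $t>0$. Lemma 6(a) at accuracy $t^2/16$, followed by Lemma 7(a), gives a matrix of rank at most one with excess risk at most $t$. Its trace equals its spectral norm, so it is at most $Ct^{-2\theta}$. By Lemma 6(b), $\rho$ satisfies Assumption 1 for the trace norm, with $2\theta$ in place of $\theta$ and a new constant. Theorem 3 for the trace norm then gives the exponent $1/(2+2\theta)=r(2)$. □

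### 5.3 The Lower Bound for Proper Estimators

We build distributions that are easy to classify, but in which the correct distances depend on many hidden indices. Both of our lower bounds average over independent cells, as in Assouad's method [Tsybakov, 2009].

**Step 1: the distributions.** Let $K=1600$ and $q=\min(p,2)$. For a small constant $c_1$, set
$$\gamma=\Big(\frac{c_1}{16n}\Big)^{r(q)},\qquad k=\lfloor c_1\gamma^{-q\theta}\rfloor.$$
For large $n$ we have $\gamma\le1/3$, $k\ge1$ and $n\gamma^2/k\le1/8$. Take orthonormal vectors $\mathbf u$ and $\mathbf e_{ij}$, $i\le k$, $j\le K$, and put
$$x_{i,S}=\mathbf u+\sum_{j\in S}\mathbf e_{ij},\qquad S\subseteq\{1,\dots,K\}.$$
Cell $i$ consists of the points $x_{i,S}$ with $S\ne\emptyset$. Give mass $1/3$ to the origin, mass $1/3$ to $\sqrt2\mathbf u$, and spread the rest uniformly over the points of the cells. Dividing all points by $2\sqrt{K+1}$ puts them in $\mathcal X$. This only multiplies matrices by a constant, so we work with the unscaled points.

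Choose independent uniform indices $j_1,\dots,j_k\in\{1,\dots,K\}$, and call $x_{i,\{j_i\}}$ *marked*. Let $m=1$ at the origin, $m=-\gamma$ at marked points, and $m=0$ elsewhere.

**Step 2: Assumption 1 holds.** We use three matrices.

- The zero matrix has $\Delta(0)=4ab\le\gamma$.
- The projection $w_1=\mathbf u\mathbf u^\top+\sum_i\mathbf e_{ij_i}\mathbf e_{ij_i}^\top$ maps the support into $\{0,\mathbf u,\sqrt2\mathbf u\}\cup\{\mathbf u+\mathbf e_{ij_i}\}_i$. All squared distances are at most $2$, and marked points are at squared distance exactly $2$ from the origin. Only pairs of marked points contribute to (2), so $\Delta(w_1)\le2b^2\le\gamma^2$. Moreover $\|w_1\|_{S(p)}\le(k+1)^{1/q}$.
- Let $w_2=vv^\top$ with $v=\mathbf u+(\sqrt2-1)\sum_i\mathbf e_{ij_i}$. On the support, $\langle v,x\rangle\in\{0,1,\sqrt2\}$, with value $\sqrt2$ at marked points. So $\Delta(w_2)=0$, and $\|w_2\|_{S(p)}\le k+1$.

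Use these for $t\ge\gamma$, for $\gamma^2\le t<\gamma$, and for $t<\gamma^2$, respectively. If $c_1$ is small enough, Lemma 6(b) gives $\rho\in\mathcal P_{p,\alpha}$.

**Step 3: a good matrix reveals the indices.** Let $w\succeq0$ and $A=w^{1/2}$. Define $P(x)=\big||Ax|^2-2\big|$ at marked points and $P(x)=(|Ax|^2-2)_+$ elsewhere. By (2), the pairs containing the origin give
$$\Delta(w)\ge\tfrac23\gamma\int P\,d\rho_X.$$
Let $I_i$ consist of the $400$ indices $j$ with the largest $|A\mathbf e_{ij}|$, breaking ties in a fixed way. We claim that
$$\Delta(w)\ge c\gamma\,\#\{i:j_i\notin I_i\}/k.\tag{6}$$
If $|A\mathbf u|>1.1$, then $P(\sqrt2\mathbf u)>0.4$ and (6) holds. Suppose $|A\mathbf u|\le1.1$ and $j_i\notin I_i$. If some point of cell $i$ has $|Ax|>2$, then $P>2$ at that point. If none does, averaging over all subsets $S$ gives
$$\tfrac14\sum_j|A\mathbf e_{ij}|^2\le\mathbb E_S|Ax_{i,S}|^2\le4.$$
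Then $|A\mathbf e_{ij_i}|^2\le16/400$, so the marked point has $|Ax|\le1.3$ and $P>0.3$. Every point of a cell has mass at least $2^{-K}/(3k)$, which proves (6).

**Step 4: the indices cannot be found.** Fix $i$ and all the other indices. Let $\rho_j$ be the distribution with $j_i=j$, and $\rho_0$ the one with no marked point in cell $i$. Then
$$\mathrm{KL}(\rho_j^n\|\rho_0^n)\le n\,\chi^2(\rho_j\|\rho_0)\le n\gamma^2/k\le1/8.$$
By Pinsker's inequality, the total variation distance is at most $1/4$. For the list $I_i$ of any proper estimator, it follows that
$$\Pr(j_i\in I_i)\le\frac1K\sum_j\rho_0^n(j\in I_i)+\frac14=\frac12.$$
By (6), the expected excess risk, averaged over the hidden indices, is at least $c\gamma/2$. This completes the proof of Theorem 1. □

### 5.4 The Upper Bound for Improper Estimators

If $q^*=2$, then $p>2$ and Theorem 1 suffices. Otherwise $p<\infty$ and $q^*\theta=\max(\theta,p\theta-1/2)$. Put $\epsilon=(\log n/n)^{r(q^*)}$. We use PAC-Bayesian margin analysis [Langford and Shawe-Taylor, 2002] at two variance scales, in the spirit of Audibert and Bousquet [2007].

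**Step 1: the estimator.** Let $\bar x=(x,1/2)\in\mathbb R^{d+1}$, so that $|\bar x|\le1$. For $W\succeq0$ of order $d+1$, let $Q_W$ be the law of a matrix $G$ with $\ell$ independent $\mathcal N(0,I+W)$ rows. Then $\mathrm{KL}(Q_W\|Q_0)\le\ell\operatorname{tr}W/2$. Define
$$H_G(x)=\mathbf 1[|G\bar x|^2>26\ell],\qquad g_W(x)=\mathbb E_{G\sim Q_W}H_G(x).$$
The variable $|G\bar x|^2$ is distributed as $(\bar x^\top W\bar x+|\bar x|^2)\chi^2_\ell$. So for $\ell=\lceil C\log n\rceil$, Chernoff's bound gives
$$g_W(x)\le\tfrac1n\ \text{ if }\bar x^\top W\bar x\le24,\qquad g_W(x)\ge1-\tfrac1n\ \text{ if }\bar x^\top W\bar x\ge27.\tag{7}$$

Let $C_1$ be a large constant. A *candidate* is a triple $(s,W_1,W_2)$ with $s\in\{\pm1\}$, $W_1,W_2\succeq0$, $\operatorname{tr}W_1\le C_1\epsilon^{-\theta}$ and $\operatorname{tr}W_2\le C_1\epsilon^{-p\theta}$. It defines
$$g_1=g_{W_1},\qquad g_2=(1-g_{W_1})g_{W_2},\qquad f=s(1-2g_1-2g_2)\in[-1,1].$$
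Write $\hat{\mathbb E}$ for the sample mean. Let $\hat f$ come from a candidate minimizing
$$\hat{\mathbb E}\big[-\tfrac12yf(x)+\epsilon g_1(x)+\sqrt\epsilon\,g_2(x)\big],\tag{8}$$
and output $\hat h(x,\tilde x)=\frac12(\hat f(x)-\hat f(\tilde x))^2$.

Let $f_\rho=\pm1$ on $\mathcal X_\pm$, so that we may take $h_\rho=\frac12(f_\rho(x)-f_\rho(\tilde x))^2$. Put
$$\delta(f)=\int|f-f_\rho|\,d\nu=\mathbb E|m|-\mathbb E[yf].$$
Since $0\le\hat h\le2$, formula (2) gives
$$\Delta(\hat h)=\iint|\hat h-h_\rho|\,d\nu\,d\nu\le4(a+b)\,\delta(\hat f)\le8a\,\delta(\hat f).\tag{9}$$
In particular, we may assume $a>0$.

**Step 2: an oracle inequality.** Let $H$ be $\{0,1\}$-valued, $0<\eta\le1$ and $U=(sy+\eta)H(x)$. Using $U^2\le4H$ and $e^{-v}\le1-v+v^2$ for $|v|\le1$, we find $\mathbb Ee^{-\eta U/4}\le1-\frac\eta4\mathbb E[syH]$. Hence
$$F=\tfrac{\eta n}4\big(\mathbb E[syH]-\hat{\mathbb E}U\big)\quad\text{satisfies}\quad\mathbb E_{\mathbf z}e^F\le1.$$
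We apply the variational inequality $\mathbb E_QF\le\mathrm{KL}(Q\|Q')+\log\mathbb E_{Q'}e^F$, which holds for all $Q$ simultaneously. The prior $Q'$ makes $s$ uniform and the Gaussian matrices independent with law $Q_0$. By Jensen's inequality the last term has nonpositive expectation.

Take first $H=H_{G_1}$ with $\eta=\epsilon$, and then $H=(1-H_{G_1})H_{G_2}$ with $\eta=\sqrt\epsilon$. Under $Q$, the sign $s$ is fixed and $G_1\sim Q_{W_1}$, $G_2\sim Q_{W_2}$ are independent; the first application involves $G_1$ only. With suprema over all candidates, we obtain
$$\mathbb E\sup\big(\mathbb E[syg_1]-\hat{\mathbb E}[(sy+\epsilon)g_1]\big)\le\frac{C\epsilon^{-\theta}\log n}{\epsilon n}\le C\epsilon,$$
$$\mathbb E\sup\big(\mathbb E[syg_2]-\hat{\mathbb E}[(sy+\sqrt\epsilon)g_2]\big)\le\frac{C\epsilon^{-p\theta}\log n}{\sqrt\epsilon\,n}\le C\epsilon.$$
Also $\mathbb E|\hat{\mathbb E}y-\mathbb Ey|\le n^{-1/2}\le\epsilon$. Since $-\frac12yf=syg_1+syg_2-\frac12sy$ and $\hat f$ minimizes (8), every fixed candidate satisfies
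$$\mathbb E\,\delta(\hat f)\le\delta(f)+2\sqrt\epsilon\,\mathbb Eg_2+C\epsilon.\tag{10}$$

**Step 3: a good candidate.** Take $w$ from Lemma 6(a) with $t=\epsilon$, and $x_+,\xi,\Pi$ from Lemma 7. The matrix $T=[I,\,-2x_+]$ satisfies $T\bar x=x-x_+$ and $TT^\top\preceq2I$. Let $w_>$ be the part of $w$ with eigenvalues above $1/16$. Choose
$$s=1,\qquad W_1=288\,T^\top w^{1/2}\Pi w^{1/2}T,\qquad W_2=16\,T^\top w_>T.$$
Then $\operatorname{tr}W_1\le1152\|w\|_{S(p)}$ and $\operatorname{tr}W_2\le2\cdot16^p\|w\|_{S(p)}^p$, so this is a candidate if $C_1$ is large enough. As $|x-x_+|\le1$,
$$\bar x^\top W_1\bar x=288|\Pi\xi|^2,\qquad16|\xi|^2-1\le\bar x^\top W_2\bar x\le16|\xi|^2.$$

By (7), $g_2\le1/n$ wherever $|\xi|^2<3/2$ or $|\Pi\xi|^2\ge3/32$. Lemma 7(c) therefore gives $\mathbb Eg_2\le6\sqrt\epsilon+1/n$.

Again by (7), $g_1+g_2\le2/n$ where $|\xi|^2\le1/12$, and $g_1+g_2\ge1-1/n$ where $|\xi|^2\ge7/4$. Lemma 7(b) and Markov's inequality give
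$$\nu(\mathcal X_+\cap\{|\xi|^2>1/12\})\le6\epsilon/a,\qquad\nu(\mathcal X_-\cap\{|\xi|^2<7/4\})\le4\epsilon/a.$$
Hence $\delta(f)\le20\epsilon/a+4/n$. Substituting into (10) and then (9) proves $\mathbb E\Delta(\hat h)\le C\epsilon$. □

### 5.5 The Lower Bound for All Estimators

Assumption 1 must hold at every accuracy. To achieve this we hide the informative points inside a nested family of sets, with one set for each accuracy.

**Step 1: the distributions.** Given an integer $J\ge0$ and $\gamma\in(0,1]$, put
$$\epsilon=\gamma2^{-J},\qquad k=\lceil16(J+1)n\epsilon^2\rceil.$$
Take orthonormal vectors $\mathbf e(i,u',v')$, indexed by $i\le k$ and by binary strings $u',v'$ of a common length at most $J$. Cell $i$ consists of the $4^J$ points
$$x_{i,u,v}=\frac1{2\sqrt{J+1}}\sum_{j=0}^J\mathbf e(i,u_{\le j},v_{\le j}),\qquad u,v\in\{0,1\}^J,$$
where $u_{\le j}$ is the prefix of length $j$. Each of these points has mass $1/(2k4^J)$. The origin has mass $1/2$ and $m(0)=1$.

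Independently for each cell, draw a uniform sign $s_i$ and independent uniform bits $\beta_i(u')$, one for each nonempty string $u'$ of length at most $J$. Let $S_i$ consist of the $2^J$ points $x_{i,u,v}$ with $v_j=\beta_i(u_{\le j})$ for all $1\le j\le J$. Set $m=s_i\gamma$ on $S_i$ and $m=0$ on the rest of the cell.

**Step 2: every estimator has average excess risk at least $\epsilon/8$.** Clipping $\hat h$ to $[0,2]$ does not increase the loss. So we may assume that $f(x)=1-\hat h(0,x)$ lies in $[-1,1]$. Let $\bar f_i$ be its average over $S_i$. By (2), the pairs $(0,x)$ give
$$\Delta(\hat h)\ge\frac\epsilon{4k}\sum_{i=1}^k(1-s_i\bar f_i).$$
It suffices to prove $\mathbb E[s_i\bar f_i]\le1/2$. We use the second-moment method for mixtures; see Arias-Castro *et al.* [2008] for its use on trees.

Condition on the parameters of the other cells and drop the index $i$. Let $\mathbb E_0$ refer to samples with $m=0$ on this cell. The likelihood ratio of the parameters $(s,S)$ is $\Lambda=\prod_{l=1}^n(1+s\gamma y_l\mathbf 1_S(x_l))$. Summing over the points $x$ of the cell,
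$$\mathbb E[s\bar f]=\mathbb E_0\sum_x2^{-J}f(x)\,\mathbb E_{s,S}[s\Lambda\mathbf 1_S(x)].$$
Let $(s',S')$ be an independent copy of $(s,S)$. Put $Z=|S\cap S'|$ and $\tau=n\epsilon^2/(2k)$. Since $\sum_x4^{-J}f(x)^2\le1$, the Cauchy–Schwarz inequality gives
$$(\mathbb E[s\bar f])^2\le\mathbb E_0\sum_x\big(\mathbb E_{s,S}[s\Lambda\mathbf 1_S(x)]\big)^2=\mathbb E\Big[ss'Z\Big(1+\frac{ss'\tau Z}n\Big)^n\Big]\le\mathbb E[Z\sinh(\tau Z)].\tag{11}$$

The variable $Z$ counts the strings $u$ such that $\beta$ and $\beta'$ agree on every nonempty prefix of $u$. It is thus the generation size $Z_J$ of a branching process with $Z_0=1$ and $\mathrm{Binomial}(2,1/2)$ offspring. Put $\tau_0=1/(J+1)$ and $\zeta_j=\mathbb Ee^{\tau_0Z_j}-1$. Then $\zeta_0\le2\tau_0$ and $\zeta_{j+1}=\zeta_j+\zeta_j^2/4$. It follows that $1/\zeta_{j+1}\ge1/\zeta_j-1/4$, and so $\zeta_J\le4\tau_0$.

Our choice of $k$ gives $\tau\le\tau_0/32$. Using convexity of $\sinh$ on $[0,\infty)$ and the bound $v\sinh(v/2)\le e^v-1$ for $v\ge0$, we get
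$$\mathbb E[Z\sinh(\tau Z)]\le\frac1{16}\mathbb E[Z\sinh(\tau_0Z/2)]\le\frac{\zeta_J}{16\tau_0}\le\frac14.$$
Together with (11), this proves the claim.

**Step 3: approximating matrices.** First, $\Delta(0)=4ab\le2\epsilon$.

Next let $\mathbf v=\sum_{i:s_i=-1}\mathbf e(i,\emptyset,\emptyset)$ and $w_*=8(J+1)\mathbf v\mathbf v^\top$. This metric collapses all cells with $s_i=-1$ to one point at squared distance $2$ from the origin, and all other cells to the origin. Hence
$$\Delta(w_*)=0,\qquad\|w_*\|_{S(p)}\le8(J+1)k.$$

Finally, for $0\le j\le J$, let $w_j$ be $8(J+1)$ times the projection onto the span of the level-$j$ basis vectors that occur in points of $\bigcup_{s_i=-1}S_i$. There are at most $k2^j$ such vectors. The map $w_j^{1/2}$ sends every support point either to $0$ or to a vector of squared length $2$. Points with $m>0$ are of the first kind, and points with $m<0$ are of the second. By (2), only pairs of points of the second kind have positive excess risk, and it is at most $4$. These points have total mass at most $2^{-j-1}$, so
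$$\Delta(w_j)\le4^{-j},\qquad\|w_j\|_{S(p)}\le8(J+1)(k2^j)^{1/p}.$$

**Step 4: the parameters.** If $q^*=1$, take $J=0$ and $\gamma=\epsilon=c_2n^{-r(1)}$. For large $n$ we have $k\le17c_2^{2+\theta}\epsilon^{-\theta}$. Use $0$ for $t\ge2\epsilon$ and $w_*$ for $t<2\epsilon$. For small $c_2$, Lemma 6(b) gives $\rho\in\mathcal P_{p,\alpha}$.

Now let $q^*>1$. The class $\mathcal P_{p,\alpha}$ grows with $p$, so we may assume $p\le2+1/(2\theta)$. Then $q^*\theta=p\theta-1/2\le2\theta$. Take $\gamma=1$ and the least $J$ with
$$\epsilon=2^{-J}\le(n\log^{p+2}n)^{-r(q^*)}.$$
For large $n$, this gives $J\le C\log n$ and $k\le C\epsilon^{-q^*\theta}(\log n)^{-p-1}$. We check Lemma 6(b) in three ranges.

- For $t\ge2\epsilon$, use $0$.
- For $\epsilon^2\le t<2\epsilon$, use $w_j$ with the least $j$ such that $4^{-j}\le t$. Then $j\le J$ and $2^j\le2t^{-1/2}$. Since $\epsilon>t/2$, we obtain $\|w_j\|_{S(p)}\le C(\log n)^{-1/p}\,t^{-\theta}$.
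- For $t<\epsilon^2$, use $w_*$. Its norm is at most $C(\log n)^{-p}\epsilon^{-2\theta}\le C(\log n)^{-p}\,t^{-\theta}$.

For large $n$ these norms are below $c_0t^{-\theta}$, so every distribution in the family belongs to $\mathcal P_{p,\alpha}$. Step 2 gives $\mathcal R_n^{\rm all}\ge\epsilon/8$, which completes the proof of Theorem 2. □

## 6 Conclusions

We determined the dimension-free minimax exponents of hinge-loss metric learning under a polynomial approximation condition in any Schatten norm. Standard regularization attains the optimal exponent among Mahalanobis metrics, and for $p<2$ this exponent exceeds the one previously known. Allowing a nonlinear embedding has the same effect as lowering $p$ by $\alpha/(1-\alpha)$, with the result clipped to $[1,2]$. It remains open whether the improper rate can be attained in polynomial time, and how the exponents change with more than two classes.

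## References

[Arias-Castro *et al.*, 2008] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 36(4), 2008.

[Audibert and Bousquet, 2007] J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research*, 8, 2007.

[Bao *et al.*, 2022] H. Bao, T. Shimada, L. Xu, I. Sato, and M. Sugiyama. Pairwise supervision can provably elicit a decision boundary. In *AISTATS*, 2022.

[Cao *et al.*, 2016] Q. Cao, Z.-C. Guo, and Y. Ying. Generalization bounds for metric and similarity learning. *Machine Learning*, 102(1), 2016.

[Clémençon *et al.*, 2008] S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36(2), 2008.

[Foster *et al.*, 2018] D. J. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: the importance of being improper. In *COLT*, 2018.

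[Hsu *et al.*, 2011] D. Hsu, S. M. Kakade, and T. Zhang. Dimension-free tail inequalities for sums of random matrices. arXiv:1104.1672, 2011.

[Jain *et al.*, 2017] L. Jain, B. Mason, and R. Nowak. Learning low-dimensional metrics. arXiv:1709.06171, 2017.

[Jin *et al.*, 2009] R. Jin, S. Wang, and Y. Zhou. Regularized distance metric learning: theory and algorithm. In *NIPS*, 2009.

[Kozdoba and Mannor, 2021] M. Kozdoba and S. Mannor. Dimension free generalization bounds for non linear metric learning. arXiv:2102.03802, 2021.

[Langford and Shawe-Taylor, 2002] J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. In *NIPS*, 2002.

[Lei *et al.*, 2018] Y. Lei, S.-B. Lin, and K. Tang. Generalization bounds for regularized pairwise learning. In *IJCAI*, 2018.

[Lei *et al.*, 2020] Y. Lei, A. Ledent, and M. Kloft. Sharper generalization bounds for pairwise learning. In *NeurIPS*, 2020.

[Maurer, 2008] A. Maurer. Learning similarity with operator-valued large-margin classifiers. *Journal of Machine Learning Research*, 9, 2008.

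[Meir and Zhang, 2003] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4, 2003.

[Tatli *et al.*, 2025] G. Tatli, Y. Chen, B. Mason, R. Nowak, and R. K. Vinayak. Metric learning in an RKHS. arXiv:2508.04476, 2025.

[Tropp, 2012] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012.

[Tsybakov, 2009] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[Vaškevičius and Zhivotovskiy, 2023] T. Vaškevičius and N. Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli*, 29(1), 2023.

[Verma and Branson, 2015] N. Verma and K. Branson. Sample complexity of learning Mahalanobis distance metrics. In *NIPS*, 2015.

[Zhou *et al.*, 2024] J. Zhou, P. Wang, and D.-X. Zhou. Generalization analysis with deep ReLU networks for metric and similarity learning. arXiv:2405.06415, 2024.
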